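\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,esint,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Do}{D_{\mathrm{o}}}
\newcommand{\hDo}{\widehat D_{\mathrm{o}}}
\newcommand{\Df}{D_{\mathrm{f}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hV}{\widehat V}
\newcommand{\hM}{\widehat M}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}

\title[Policy Evaluation with Rough L\'evy Dynamics]{Sharp Error Bounds for Continuous-Time Policy Evaluation with Rough L\'evy Process Dynamics}
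\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies how errors in a recovered jump-diffusion model propagate to the value function. Ye, Tian and Zhu proved a linear bound when the coefficients and their errors are controlled in a H\"older norm and the stable exponent is known. We prove linear bounds whose constants involve no regularity of the coefficients, with errors measured in $L^q$ and with an estimated, state-dependent exponent. The results depend on the dimension $d$ and the ellipticity ratio $K$. For $d=1$, an $L^1$ error suffices. For $d=2$ and $K>1$, a linear bound holds if and only if $q>K$, and for $q<K$ the worst-case error is $\epsilon^{q/K+o(1)}$. For $d\ge3$, a linear bound holds when $(K-1)/(K+1)<1/\sqrt d$. When $(K-1)/(K+1)\ge8/\sqrt d$ or $K\ge16$, smooth models that are arbitrarily close in the uniform norm can have values a fixed distance apart. For jumps of finite variation, only the anisotropy of the Brownian covariance can cause this instability: all other errors propagate linearly, for every $d$ and $K$.
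\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Model-based reinforcement learning (RL) evaluates a policy in an estimated environment. In discrete time this is justified by the simulation lemma \cite{KS}, which bounds the value error by a multiple of the model error. The multiple is the same for all policies. This uniformity matters, because the policies produced by a learning algorithm may switch abruptly between actions.

This paper asks for such a guarantee in continuous-time policy evaluation (CTPE). Under a fixed policy the state follows
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_{t-})\,dL^\alpha_t ,
\end{equation}
with a Wiener process $W$ and an isotropic $2\alpha$-stable process $L^\alpha$. The quantity to be computed is
\begin{equation}\label{eq:value}
V(x)=\mathbb E\Big[\int_0^\infty e^{-\beta t}r(X_t)\,dt\,\Big|\,X_0=x\Big].
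\end{equation}
Ye, Tian and Zhu \cite{YTZ} recover $b$, $\Do=\frac12\Sigma\Sigma^T$ and $\Df=|\sigma|^{2\alpha}$ from data, and then solve a partial integro-differential equation (PIDE) for an approximation $\hV$. Their Theorem 3.1 treats periodic coefficients, a known constant $\alpha$ and a sufficiently small $\gamma>0$. It states that a coefficient error $\epsilon$ in $C^{0,\gamma}$ gives $\|V-\hV\|_{C^{2,\gamma}}\le C\epsilon$.

The constant $C$ comes from Schauder theory. It depends on the H\"older norms of the coefficients, and hence on the policy. In addition, regression and likelihood methods naturally control integral norms of the error, and $\alpha$ usually has to be estimated as well. We determine how far these restrictions can be removed. Write $K$ for a bound on the ratio of the extreme eigenvalues of $\Do(x)$. Our contributions are the following.
\begin{enumerate}
\item \textit{Linear bounds without regularity.} For $d\le2$, and for $d\ge3$ with $\frac{K-1}{K+1}<d^{-1/2}$, we bound the value error by an $L^q$ norm of the error in $(b,\Do,\Df,\alpha)$. The bounds extend to measurable coefficients.
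\item \textit{Stability in the drift and the jumps for all $d$ and $K$.} When $\alpha$ stays below $1/2$, uniform errors in $b$, $\Df$, $\alpha$ and the scalar size of $\Do$ propagate linearly, however rough the model is. The proof shows that $V$ is Lipschitz on average along the process.
\item \textit{The sharp exponent in the plane.} For $d=2$ and $K>1$ the linear bound holds exactly when $q>K$. For $q<K$ the optimal exponent is $q/K$.
\item \textit{Complete loss of stability for $d\ge3$.} If $K\ge16$ or $\frac{K-1}{K+1}\ge8d^{-1/2}$, there is no modulus of continuity, even for uniform errors. The dimensional restriction in (1) is therefore optimal up to a factor of $8$.
\end{enumerate}

\noindent{\bf Related work.}
The bound of \cite{YTZ} rests on the regularity theory of Mou and Zhang \cite{MZ}. Other continuous dependence estimates assume Lipschitz coefficients \cite{JK} or a H\"older diffusion coefficient \cite{KKM}. Pathwise stability is studied in \cite{GL} for singular drifts, and in \cite{NS} for one-dimensional equations with Brownian and stable noise. Robustness of optimal control with an uncontrolled diffusion matrix is treated in \cite{PY}. Discretization and sampling errors in CTPE for smooth diffusions are analyzed in \cite{MouZhu,WMou}.

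Our upper bounds use known estimates for a single equation. These are the planar estimates of Astala, Iwaniec, Saksman and Martin \cite{AIS,AIM}, Campanato's estimate under the Cordes condition \cite{Cam}, and Mou's H\"older estimate \cite{Mou}. In (1), our part is to carry the local estimates over to the nonlocal resolvent with uniform constants. The main novelty lies in (2)--(4). For comparison with (2), Le, Sun and Tran \cite{LST} recently showed that in $d=3$ ellipticity alone does not bound the gradient of a solution in $L^1(dx)$.

The closest predecessors of (4) are the nonuniqueness examples of Nadirashvili \cite{Nad} and Safonov \cite{Saf}, from which we take the idea of repeated homogenization. As we recall it, \cite{Saf} also reaches ratios near one in high dimension. Nonuniqueness provides two sequences of coefficients whose difference tends to zero almost everywhere, and so rules out stability in $L^q$ for finite $q$. In (4) the difference tends to zero uniformly. The planar example in (3) adapts the staircase laminates of Faraco \cite{Far} and of Astala, Faraco and Sz\'ekelyhidi \cite{AFS}. Laminates of Hessians also give counterexamples to maximum estimates in \cite{CTW}. Here we laminate two models at once, on the same layers.

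Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} constructs the extremal models, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Problem Setting}\label{sec:setting}

As in \cite{YTZ}, all data are periodic, so we work on $\T^d=\R^d/(2\pi\mathbb Z)^d$. We write $\|\cdot\|_p$ for the $L^p$ norm under normalized Lebesgue measure and $|A|$ for the Frobenius norm of a matrix. With $\delta_z^2u(x)=u(x+z)+u(x-z)-2u(x)$, the fractional Laplacian is
\[
(-\Delta)^su(x)=-\frac{c_{d,s}}2\int_{\R^d}\frac{\delta^2_zu(x)}{|z|^{d+2s}}\,dz ,
\]
normalized to have symbol $|\xi|^{2s}$. A model $\Theta=(b,\Do,\Df,\alpha)$ has generator
\[
\cL u(x)=b(x)\cdot\nabla u(x)+\Do(x):\nabla^2u(x)-\Df(x)(-\Delta)^{\alpha(x)}u(x).
\]
For constant $\alpha$ this is the generator of \eqref{eq:sde}. Fix $\beta>0$, $\Lambda\ge1$ and $\alpha_0\in(0,1/4]$.

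\begin{definition}
For $K\ge1$, the class $\cA_K$ consists of the H\"older continuous periodic models with symmetric positive definite $\Do$ such that, at every point,
\begin{gather*}
|b|\le\Lambda,\qquad 0\le\Df\le\Lambda,\qquad \alpha_0\le\alpha\le1-\alpha_0,\\
\Lambda^{-1}\le d^{-1}\tr\Do\le\Lambda,\qquad \lambda_{\max}(\Do)\le K\lambda_{\min}(\Do).
\end{gather*}
We put $k=(K-1)/(K+1)$. A constant is \emph{structural} if it depends only on $d,K,\Lambda,\alpha_0,\beta$ and the exponents in the estimate concerned.
\end{definition}

The class $\cA_K$ is convex. It places no bound on the H\"older exponent or norm. Continuity serves only to provide classical solutions, and Remark~\ref{rem:measurable} explains when it can be dropped. Rewards are likewise periodic and H\"older continuous.

\begin{lemma}\label{lem:classical}
Let $\gamma\in(0,1)$ and $\Theta\in\cA_K\cap C^{0,\gamma}$. Then $\beta-\cL:C^{2,\gamma}(\T^d)\to C^{0,\gamma}(\T^d)$ has a bounded inverse $\cR$. It preserves positivity and satisfies $\cR1=1/\beta$.
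\end{lemma}

This standard fact is proved in Appendix~\ref{app:prelim}. By It\^o's formula the value function \eqref{eq:value} is $V=\cR r$, the solution of the PIDE $\beta V=r+\cL V$. An estimated model $\hT\in\cA_K$ and an estimated reward $\widehat r$ define $\widehat\cL$ and $\hV$ in the same way. We measure the recovery error by
\[
\epsilon_q=\|r\|_\infty\|\Theta-\hT\|_q+\|r-\widehat r\|_q .
\]

\section{Policy Evaluation}\label{sec:results}

\subsection{Error Bounds}

\begin{theorem}[Policy Evaluation Error]\label{thm:main}
Let $\Theta,\hT\in\cA_K$. The following bounds hold with structural constants $C$.
\begin{enumerate}[\upshape(i)]
\item If $d=1$ and $1\le q<\infty$, then $\|V-\hV\|_\infty+\|V-\hV\|_{W^{2,q}}\le C\epsilon_q$.
\item If $d=2$, $K<q\le\infty$ and $\frac1q+\frac{K-1}{2K}<\frac1p\le1$, then
\[
\|V-\hV\|_\infty+\|V-\hV\|_{W^{2,p}}\le C\epsilon_q .
\]
\item If $d\ge3$ and $k<1/\sqrt d$, there is a structural $q<\infty$ such that
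\[
\|V-\hV\|_\infty+\|V-\hV\|_{W^{2,2}}\le C\epsilon_q .
\]
\item Let $d$ and $K$ be arbitrary. If $\alpha,\widehat\alpha\le\frac12-\alpha_0$ and $\hDo(x)$ is a scalar multiple of $\Do(x)$ for each $x$, then $\|V-\hV\|_\infty\le C\epsilon_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:measurable}
Parts (i)--(iii) extend to measurable coefficients and bounded measurable rewards, and so to discontinuous policies. Indeed, mollification preserves the constraints defining $\cA_K$. By the theorem with finite $q$, the value functions of the mollified data converge uniformly and in $W^{2,p}$. The limit solves the PIDE almost everywhere, and it is the same for every bounded approximation in $\cA_K$ that converges in measure. The bounds pass to this limit.
\end{remark}

When regularity is available, the same lemmas give the next statement, which is a routine extension of the classical theory. Part (a) contains \cite[Theorem 3.1]{YTZ}, and allows every $\gamma$ and an estimated, variable $\alpha$.

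\begin{proposition}\label{prop:regular}
Let $d,K$ be arbitrary and $\Theta,\hT\in\cA_K$.
\begin{enumerate}[\upshape(a)]
\item If $\gamma\in(0,1)$ and the data lie in $C^{0,\gamma}$, then
\[
\|V-\hV\|_{C^{2,\gamma}}\le C\big(\|r\|_{C^{0,\gamma}}\|\Theta-\hT\|_{C^{0,\gamma}}+\|r-\widehat r\|_{C^{0,\gamma}}\big),
\]
where $C$ also depends on a bound for $\|\Theta\|_{C^{0,\gamma}}+\|\hT\|_{C^{0,\gamma}}$.
\item If $q>d$, then $\|V-\hV\|_\infty\le C\epsilon_q$, where $C$ also depends on the modulus of continuity of the true $\Do$.
\end{enumerate}
\end{proposition}

\subsection{Sharpness}
Define the worst-case error
\[
\omega_q(\epsilon)=\sup\big\{\|V-\hV\|_\infty:\ \Theta,\hT\in\cA_K,\ \|\Theta-\hT\|_q\le\epsilon,\ r=\widehat r,\ \|r\|_\infty\le1\big\}.
\]

\begin{theorem}[Sharp Exponent in the Plane]\label{thm:plane}
Let $d=2$ and $K>1$. For small $\epsilon>0$:
\begin{enumerate}[\upshape(i)]
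\item if $q>K$, then $c\epsilon\le\omega_q(\epsilon)\le C\epsilon$;
\item if $q=K$, then $\omega_q(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$;
\item if $1\le q\le K$, then $c\epsilon^{q/K}\le\omega_q(\epsilon)\le C_\theta\epsilon^\theta$ for every $\theta\in(0,q/K)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Loss of Stability]\label{thm:unstable}
Let $d\ge3$, and suppose that $K\ge16$ or $k\ge8/\sqrt d$. Give both models zero drift, the same admissible constants $\Df$ and $\alpha$, and the reward $\cos x_1$. There is a structural $c>0$ such that, for every $\epsilon>0$, some smooth diagonal $\Do,\hDo$ with $\Theta,\hT\in\cA_K$ satisfy
\[
\|\Do-\hDo\|_\infty\le\epsilon\qquad\text{and}\qquad|V(0)-\hV(0)|\ge c .
\]
\end{theorem}

In RL terms, let an action be a pair $(A,B)$ of diagonal matrices, with $A$ admissible and $|B|\le1$. Let its true diffusion matrix be $A$ and its estimated one $A+\epsilon B$. Every action is then modeled to accuracy $\epsilon$. Nevertheless the smooth policy $x\mapsto(\Do(x),(\hDo-\Do)(x)/\epsilon)$ is evaluated with error at least $c$. Thus no simulation lemma uniform over policies holds in this range.

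\section{Layered Models}\label{sec:examples}

This section reduces the lower bounds to finite-dimensional identities.

\subsection{Laminates of Two Models}
A \emph{state} is a pair $(M,\hM)$ of vectors in $(0,\infty)^d$. It represents the matrices $[M]$ and $[\hM]$, where
\[
[M]=\frac{d}{M_1+\dots+M_d}\operatorname{diag}(M).
\]
We write $\rho_j=\hM_j/M_j$. If the $\rho_j$ are bounded below by a positive constant, then
\begin{equation}\label{eq:ratio}
\big|[M]-[\hM]\big|\le C\max_{i,j}|\rho_i-\rho_j| .
\end{equation}

\begin{definition}
A \emph{splitting in direction $i$} writes a state as a convex combination of two states, both having the same entries $M_i$ and $\hM_i$ as the original. A \emph{laminate} is a finite tree of splittings. Its root is the convex combination $\sum_lw_l(M^l,\hM^l)$ of its leaves. The laminate is \emph{admissible} if, in each vector $M^l$ and $\hM^l$, the largest entry is at most $K$ times the smallest.
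\end{definition}

By the next lemma, proved in Appendix~\ref{app:lower}, the leaves determine the coefficient error and the root determines the value error.

\begin{lemma}\label{lem:realize}
Take an admissible laminate with root $(M,\hM)$, and let $1\le q<\infty$ and $\eta>0$. Give both models zero drift, the same admissible constants $\Df,\alpha$, and the reward $\cos x_1$. There is a smooth periodic pair $(\Do,\hDo)$, with values in the convex hull of the pairs $([M^l],[\hM^l])$, such that
\[
\|\Do-\hDo\|_q^q\le\sum_lw_l\big|[M^l]-[\hM^l]\big|^q+\eta
\]
and
\[
\Big\|V-\frac{\cos x_1}{\beta+\Df+[M]_{11}}\Big\|_\infty+\Big\|\hV-\frac{\cos x_1}{\beta+\Df+[\hM]_{11}}\Big\|_\infty\le\eta .
\]
\end{lemma}

\subsection{Three Examples}
Each example describes one round of splittings, which will be iterated in Appendix~\ref{app:lower}.

\begin{example}[The plane]\label{ex:plane}
Let $t=1+\tau\in(1,K)$ and $s\in[0,1/2]$, and put
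\[
p_1=\frac{K-1}{Kt-1},\qquad p_2=\frac{K-t}{t(K-1)} .
\]
Start from $M=(1,1)$ with gap $\rho_1-\rho_2=\delta>0$. Split $M$ in direction $2$ and then in direction $1$:
\[
(1,1)=p_1(t,1)+(1-p_1)(1/K,1),\qquad (t,1)=p_2(t,t)+(1-p_2)(t,t/K).
\]
In the first splitting $\rho_2$ is fixed, and we give the leaf $(1/K,1)$ the gap $s\delta$. Since $M_1(\rho_1-\rho_2)$ is averaged, the gap at $(t,1)$ must be
\[
\delta'=\frac{1-s(1-p_1t)}{p_1t}\,\delta\ge\delta .
\]
In the second splitting $\rho_1$ is fixed, and we give the leaf $(t,t/K)$ the gap $0$. The gap at $(t,t)$ is then $\delta'/(p_2t)\ge\delta'$.

So one branch returns to a multiple of $(1,1)$. It has weight $P=p_1p_2$ and gap $G\delta$, where $G=(1-s(1-p_1t))/(Pt^2)$. Along this branch $\rho_1$ does not decrease and $\rho_2$ does not increase. As $\tau\to0$,
\begin{equation}\label{eq:PG}
\log P=-\frac{2K\tau}{K-1}+O(\tau^2),\qquad \log G=\frac{(2-s)\tau}{K-1}+O(\tau^2),\qquad 1-p_1=O(\tau).
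\end{equation}
\end{example}

In the plane the gap grows along the returning branch. In higher dimensions it can shrink along every branch.

\begin{example}[Dimension three]\label{ex:three}
Call a state \emph{balanced}, with center $\rho$ and spacing $\delta$, if $M$ is a multiple of $(1,1,1)$ and $(\rho_1,\rho_2,\rho_3)$ is a permutation of $(\rho+\delta,\rho-\delta,\rho)$. Write $(M\mid v)$ for the state with $\rho_j=\rho+\delta v_j/252$. In a splitting in direction $i$, the numbers $M_j$ and $M_jv_j$ are averaged, while $M_i$ and $v_i$ are fixed. The following are therefore splittings, in directions $3$, $1$ and $3$:
{\small
\begin{align*}
(20,20,20\mid252,-252,0)&=\tfrac12(32,8,20\mid360,180,0)+\tfrac12(8,32,20\mid-180,-360,0),\\
(32,8,20\mid360,180,0)&=\tfrac15(32,32,80\mid360,135,-90)+\tfrac45(32,2,5\mid360,360,360),\\
(32,32,80\mid360,135,-90)&=\tfrac9{25}(80,80,80\mid410,160,-90)+\tfrac{16}{25}(5,5,80\mid-90,-90,-90).
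\end{align*}}%
The two states on the right of the first line are exchanged by swapping coordinates $1$ and $2$ and changing the sign of $v$. We split the second one by the mirror images of the last two lines.

Each resulting leaf is of one of two kinds. Either $[M]=[\hM]$ and the eigenvalue ratio is $16$, or the leaf is balanced with spacing $\frac{125}{126}\delta$. All the $\rho_j$ that occur lie within $2\delta$ of $\rho$.
\end{example}

\begin{example}[High dimension]\label{ex:high}
Let $n=\lfloor(d-1)/2\rfloor$, and let $I,I'$ be disjoint subsets of $\{1,\dots,d-1\}$ of size $n$. Start from $(\one,\rho\one+v)$, where $\one=(1,\dots,1)$, the vector $v$ is supported on $I$, and $\max_j|v_j|\le\delta$. Let $\xi\in\R^d$ have independent uniform signs as its entries on $I'$, and zeros elsewhere. Put $S=\sum_j\xi_j$, $\mu_n=\mathbb E|S|$ and $c=2\delta/(k\mu_n)$, and define
\[
M(\xi)=\one+\frac{k}{2\delta}\operatorname{sgn}(S)\,v,\qquad \rho(\xi)=\rho+cS,\qquad \hM(\xi)=\rho(\xi)M(\xi)-c\xi .
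\]
Then $\mathbb EM=\one$ and $\mathbb E\hM=\rho\one+v$. For $i\in I'$, neither $M_i=1$ nor $\hM_i=\rho+c(S-\xi_i)$ depends on $\xi_i$. Reveal the signs one at a time and take conditional expectations. The step that reveals $\xi_i$ is then a splitting in direction $i$. Finally, split in direction $d$:
\[
(M,\hM)=\tfrac12\big(\one,\ \rho(\xi)\one-2c\xi\big)+\tfrac12\big(2M-\one,\ \rho(\xi)(2M-\one)\big).
\]
The second leaf represents two equal matrices. Their eigenvalue ratio is at most $K$, because the entries of $2M-\one$ lie in $[1-k,1+k]$. The first leaf has the starting form, with $I$ and $I'$ exchanged and with $\delta$ replaced by $4\delta/(k\mu_n)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The linear error bound for model-based CTPE holds without any regularity of the policy in dimensions one and two, and in higher dimensions when $K-1$ is at most a small multiple of $d^{-1/2}$. The planar integrability threshold $q=K$ and the order $d^{-1/2}$ are both optimal. For jumps of finite variation, errors in the drift and in the jump law cause no instability in any dimension.

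Three questions remain open here. We have not located the transition for $1\le k\sqrt d<8$; in dimension three the undecided range is $2+\sqrt3\le K<16$. We do not know whether Theorem~\ref{thm:main}(iv) holds for $\alpha\ge1/2$. We also do not know whether $\theta=q/K$ is allowed in Theorem~\ref{thm:plane}(iii) when $q<K$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:upper}

We first collect estimates on the nonlocal term and a maximum principle. We then prove a resolvent estimate, used for parts (i)--(iii), and an averaged Lipschitz estimate, used for part (iv). Throughout, $a=\Do$, and functions $u,w$ belong to $C^{2,\gamma}$ for some $\gamma>0$.

\subsection{Preliminary Estimates}\label{app:prelim}
Let $\nu(z)=|z|^{-d-2+\alpha_0}$ for $|z|\le1$ and $\nu(z)=|z|^{-d-\alpha_0}$ for $|z|>1$. Then $\int\min(1,|z|^2)\nu(z)\,dz<\infty$, and
\begin{equation}\label{eq:kernel}
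\big|\partial_s^l\big(c_{d,s}|z|^{-d-2s}\big)\big|\le C\nu(z)\qquad(l=0,1,2,\quad\alpha_0\le s\le1-\alpha_0).
\end{equation}
With $Ju=|\nabla u|+\int|\delta_z^2u|\,\nu(z)\,dz$, this gives the pointwise bounds
\begin{equation}\label{eq:pointwise}
|\cL u-a:\nabla^2u|\le CJu,\qquad |(\widehat\cL-\cL)u|\le C|\Theta-\hT|\,\big(|\nabla^2u|+Ju\big).
\end{equation}
Subtracting the two PIDEs gives the error equation
\begin{equation}\label{eq:error}
(\beta-\widehat\cL)(\hV-V)=\widehat r-r+(\widehat\cL-\cL)V .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:classical} and Proposition \ref{prop:regular}(a)]
At a global maximum of $u$ we have $\cL u\le0$. This gives the comparison principle and $\beta\|u\|_\infty\le\|(\beta-\cL)u\|_\infty$.

Put $F(x,s)=(-\Delta)^su(x)$. We have $\|\delta_z^2u\|_{C^{0,\gamma}}\le C\min(|z|^2\|u\|_{C^{2,\gamma}},\|u\|_{C^{0,\gamma}})$. By \eqref{eq:kernel} and interpolation, for every $\eta>0$,
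\[
\sup_s\|\partial_s^lF(\cdot,s)\|_{C^{0,\gamma}}\le\eta\|u\|_{C^{2,\gamma}}+C_\eta\|u\|_\infty\qquad(l=0,1,2).
\]
For $l=0,1$, the function $x\mapsto\partial_s^lF(x,\alpha(x))$ therefore obeys the same bound, up to a factor $C(1+\|\alpha\|_{C^{0,\gamma}})$. The nonlocal term can thus be absorbed in the Schauder estimate \cite[Chapter 6]{GT}, which yields $\|u\|_{C^{2,\gamma}}\le C\|(\beta-\cL)u\|_{C^{0,\gamma}}$. The method of continuity, starting from $\beta-\Delta$, proves the lemma.

Next,
\[
F(x,\widehat\alpha)-F(x,\alpha)=(\widehat\alpha-\alpha)\int_0^1\partial_sF\big(x,\alpha+t(\widehat\alpha-\alpha)\big)\,dt .
\]
Hence
\begin{equation}\label{eq:holderdiff}
\|(\widehat\cL-\cL)u\|_{C^{0,\gamma}}\le C\|\Theta-\hT\|_{C^{0,\gamma}}\|u\|_{C^{2,\gamma}},
\end{equation}
with $C$ depending on the H\"older norms. Now \eqref{eq:error} gives Proposition~\ref{prop:regular}(a).
\end{proof}

The next lemma is a periodic form of the Aleksandrov--Bakelman--Pucci estimate. We prove it by the usual method of sliding paraboloids.

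\begin{lemma}\label{lem:abp}
For $\Theta\in\cA_K$ and periodic $u$, we have $\|u\|_\infty\le C\|(\beta-\cL)u\|_d$ with $C$ structural.
\end{lemma}

\begin{proof}
Let $f=(\beta-\cL)u$. We may assume $m=\max u=\|u\|_\infty>0$. For $t>0$, let $\Gamma$ be the closed periodic set of points $x$ that maximize $u-\frac t2|\cdot-y|^2$ on $\R^d$ for some $y$. Necessarily $y=x-\nabla u(x)/t$.

Comparing $x$ with $x\pm2\pi e_j$ gives $|x_j-y_j|\le\pi$, so $|\nabla u(x)|\le Ct$. Comparing $x$ with a maximum point of $u$ nearest to $y$ gives $u(x)\ge m-Ct$. Consequently $\nabla^2u\le tI$ and $\delta_z^2u\le Ct\min(|z|^2,1)$ on $\Gamma$. The equation then gives
\[
0\le a:(tI-\nabla^2u)\le f-\beta m+C_1t\qquad\text{on }\Gamma .
\]
Take $t=\beta m/C_1$. The map $x\mapsto x-\nabla u(x)/t$ sends $\Gamma$ onto $\T^d$. By the area formula and the arithmetic-geometric mean inequality,
\[
1\le\fint_{\T^d}1_\Gamma\det(I-\nabla^2u/t)\le Ct^{-d}\|f\|_d^d . \qedhere
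\]
\end{proof}

\subsection{Resolvent Estimates}
Let $\|\cdot\|_X$ be an $L^p$ norm with $1\le p<\infty$, or a Morrey norm
\[
\|g\|_{p,\kappa}=\sup_{x,\ 0<h\le1}h^{2-\kappa}\Big(\fint_{B_h(x)}|g|^p\Big)^{1/p},\qquad0<\kappa<1 .
\]
These norms are monotone in $|g|$, translation invariant and bounded by $\|g\|_\infty$. The norm of the indicator of a ball tends to zero with the radius. For $0\le\zeta\le1$ and $\eta>0$ we have
\begin{equation}\label{eq:interp}
\|\zeta Ju\|_X\le\eta\|\nabla^2u\|_X+C_\eta\|\zeta\|_X\|u\|_\infty .
\end{equation}
To see this, fix a small $h$. For $|z|\le h$ use $\|\delta_z^2u\|_X\le|z|^2\|\nabla^2u\|_X$, which follows from Taylor's formula and Minkowski's inequality. For $|z|>h$ use $|\delta^2_zu|\le4\|u\|_\infty$. The gradient is handled in the same way, through
\[
\partial_ju(x)=\frac{u(x+he_j)-u(x)}h-h\int_0^1(1-t)\,\partial_j^2u(x+the_j)\,dt .
\]

Consider the following two properties of the local operator.
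\begin{enumerate}
\item[(E1)] For periodic $w$, $\|\nabla^2w\|_X\le C_0(\|a:\nabla^2w\|_X+\|w\|_\infty)$.
\item[(E2)] For every $x_0$ and every periodic H\"older function $g$, the solution of $a:\nabla^2w=g$ in $B_1(x_0)$ with zero boundary values satisfies $\sup_{B_{1/2}(x_0)}|w|\le C_0\|g\|_X$.
\end{enumerate}
By \eqref{eq:pointwise} and \eqref{eq:interp} with $\zeta=1$, property (E1) alone gives
\begin{equation}\label{eq:hessian}
\|\nabla^2u\|_X+\|Ju\|_X\le C\big(\|(\beta-\cL)u\|_X+\|u\|_\infty\big).
\end{equation}

\begin{lemma}\label{lem:resolvent}
If $\Theta\in\cA_K$ satisfies \textup{(E1)} and \textup{(E2)}, then for periodic $u$,
\[
\|u\|_\infty+\|\nabla^2u\|_X+\|Ju\|_X\le C\|(\beta-\cL)u\|_X .
\]
Here $C$ depends only on $C_0$, $X$ and structural constants.
\end{lemma}

\begin{proof}
Let $f=(\beta-\cL)u$. By \eqref{eq:hessian} it suffices to bound $\|u\|_\infty$. We may assume $u(x_0)=\|u\|_\infty>0$.

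\emph{Step 1: localization.} Suppose that $w$ is periodic, $s>0$, and
\[
\|w\|_\infty\le s,\qquad |(\beta-\cL)(u-w)|\le\beta s\quad\text{in }B_\varrho(x_0).
\]
We claim that $\|u\|_\infty\le C_\varrho s$. Take a smooth $\varphi:\T^d\to[0,1]$ with $\varphi(x_0)=0$ and $\varphi=1$ outside $B_\varrho(x_0)$. The function $v=u-w-3s\varphi$ attains its global maximum at some $y\in B_\varrho(x_0)$. The claim follows from
\[
\beta(u(x_0)-s)\le\beta v(y)\le(\beta-\cL)v(y)\le C_\varrho s .
\]

\emph{Step 2: the case $b=0$, $\Df=0$.} Solve $-a:\nabla^2w=f$ in $B_1(x_0)$ with zero boundary values. Multiply $w$ by a cutoff that is supported in $B_{1/2}(x_0)$ and equals one on $B_{1/4}(x_0)$, and extend it periodically. Then $\|w\|_\infty\le C_0\|f\|_X$, and $(\beta-\cL)(u-w)=-\beta w$ in $B_{1/4}(x_0)$. Step 1 proves the lemma in this case.

\emph{Step 3: the general case.} Let $\zeta$ be a smooth cutoff supported in $B_{2\varrho}(x_0)$ and equal to one on $B_\varrho(x_0)$. Let $\cL_\zeta$ be the generator of $(\zeta b,a,\zeta\Df,\alpha)\in\cA_K$, and put $w=(\beta-\cL_\zeta)^{-1}f$. By Step 2,
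\[
\|w\|_\infty+\|\nabla^2w\|_X\le C\|f\|_X+C\|\zeta Jw\|_X .
\]
In \eqref{eq:interp}, choose first $\eta$ and then $\varrho$ small enough to absorb the last term. This gives $\|w\|_\infty\le C\|f\|_X$. Since $(\beta-\cL)(u-w)=0$ in $B_\varrho(x_0)$, Step 1 finishes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Properties \textup{(E1)} and \textup{(E2)} hold with a structural $C_0$ in each of these cases:
\begin{enumerate}[\upshape(a)]
\item $d=1$ and $X=L^p$, $1\le p<\infty$;
\item $d=2$ and $X=L^p$, $\frac{2K}{K+1}<p<\frac{2K}{K-1}$;
\item $d\ge3$, $k<1/\sqrt d$ and $\|\cdot\|_X=\|\cdot\|_{p,\kappa}$, with $2\le p\le p_*$ and $0<\kappa<\kappa_*$, for some structural $p_*>2$ and $\kappa_*\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (a) follows by dividing by $a$ and integrating twice.

(b) The stated range is $1+k<p<1+1/k$. Let $\mathcal S$ be the Beurling transform. By \cite{AIS} (see also \cite[Chapter 14]{AIMbook}), in this range
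\[
\|g\|_{L^p(\mathbb C)}\le C(k,p)\|g-\mu\mathcal Sg\|_{L^p(\mathbb C)}
\]
for every $g\in L^p(\mathbb C)$ and every measurable $\mu$ with $|\mu|\le k$. For real $w\in C_c^2(\R^2)$, take $g=w_{z\bar z}$, so that $\mathcal Sg=w_{zz}$. Separating the trace-free part of $a$ shows that
\[
|a:\nabla^2w-2(\tr a)w_{z\bar z}|\le2k(\tr a)|w_{zz}| .
\]
Thus $a:\nabla^2w=2(\tr a)(g-\mu\mathcal Sg)$ for some such $\mu$, and $\|\nabla^2w\|_{L^p}\le C\|a:\nabla^2w\|_{L^p}$. A partition of unity and interpolation give (E1).

Property (E2) is the sharp planar maximum principle of \cite{AIM}. It states that $\sup_{B_1}|w|\le C\|a:\nabla^2w\|_{L^p(B_1)}$ when $w=0$ on $\partial B_1$ and $p>2K/(K+1)$.

(c) The P\'olya--Szeg\H o inequality, applied to the eigenvalues, gives $(\tr a)^2\ge d(1-k^2)|a|^2$. Hence
\[
\Big|I-\frac{\tr a}{|a|^2}\,a\Big|^2=d-\frac{(\tr a)^2}{|a|^2}\le dk^2<1,
\]
which is the Cordes condition. By \cite{Cam} (see also \cite[Chapter 1]{MPS}), there is a structural $p_*>2$ such that, for $2\le p\le p_*$ and $v$ vanishing on $\partial B_h$,
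\begin{equation}\label{eq:campanato}
h^{-2}\|v\|_{L^p(B_h)}+\|\nabla^2v\|_{L^p(B_h)}\le C\|a:\nabla^2v\|_{L^p(B_h)} .
\end{equation}

Let $a:\nabla^2w=g$ in $B_1(x_0)$. For $x\in B_{3/4}(x_0)$ and $h\le1/4$, put
\[
\Phi(h)=\inf_{c\in\R}\Big(\fint_{B_h(x)}|w-c|^p\Big)^{1/p}.
\]
Let $v$ solve $a:\nabla^2v=g$ in $B_h(x)$ with zero boundary values. Apply \eqref{eq:campanato} to $v$. To $w-v$, which solves the homogeneous equation, apply the local maximum principle and the Krylov--Safonov estimate \cite[Theorem 9.20 and Corollary 9.24]{GT}. With $\kappa_*$ the Krylov--Safonov exponent, we obtain
\[
\Phi(\tau h)\le C\tau^{\kappa_*}\Phi(h)+C_\tau h^\kappa\|g\|_{p,\kappa}\qquad(0<\tau\le1/4).
\]
Fix $\tau$ with $C\tau^{\kappa_*}\le\tau^\kappa/2$ and iterate. The integral characterization of H\"older spaces gives
\begin{equation}\label{eq:morreyholder}
\|w\|_{C^{0,\kappa}(B_{1/2}(x_0))}\le C\big(\|w\|_{L^p(B_1(x_0))}+\|g\|_{p,\kappa}\big).
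\end{equation}
Together with \eqref{eq:campanato}, this proves (E2).

The usual cutoff and interpolation argument, as in \cite[Theorem 9.11]{GT}, turns \eqref{eq:campanato} into
\[
\Big(\fint_{B_{h/2}}|\nabla^2w|^p\Big)^{1/p}\le C\Big(\fint_{B_h}|g|^p\Big)^{1/p}+Ch^{-2}\osc_{B_h}w .
\]
For periodic $w$ and $h\le1$, the right side is at most $Ch^{\kappa-2}(\|g\|_{p,\kappa}+\|w\|_\infty)$ by \eqref{eq:morreyholder}. Balls of radius between $1/2$ and $1$ are covered by boundedly many smaller ones, so (E1) follows.
\end{proof}

\subsection{An Averaged Lipschitz Estimate}
By positivity, $g\mapsto\cR g(x)$ is integration against a measure of mass $1/\beta$. In particular $\cR$ acts on all continuous functions.

We use the following consequence of \cite[Theorem 4.1]{Mou}, which is restated in \cite[Lemma 2.1]{MZ}. Let $v$ be bounded and continuous on $\R^d$ and of class $C^2$ in $B_2$. Suppose that, in $B_1$,
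\[
a:\nabla^2v+b\cdot\nabla v+\int_{B_1}\big(v(\xi+z)-v(\xi)-\nabla v(\xi)\cdot z\big)N(\xi,z)\,dz=f,
\]
where $0\le N(\xi,z)\le C_1|z|^{-d-1}$. Then
\begin{equation}\label{eq:mou}
|v(\xi)-v(0)|\le C|\xi|^\kappa\big(\|v\|_{L^\infty(\R^d)}+\|f\|_{L^\infty(B_1)}\big)\qquad(|\xi|\le1/2).
\end{equation}
The constants $C$ and $\kappa>0$ depend only on $d$, $C_1$, the ellipticity constants and a bound for $b$.

\begin{lemma}\label{lem:average}
Let $\Theta\in\cA_K$ with $\alpha\le1/2$, and let $u=\cR r$ with $\|r\|_\infty\le1$. Put
\[
O_h(x)=\max_{|y-x|\le h}|u(y)-u(x)| .
\]
Then $\|\cR O_h\|_\infty\le C\min(h,1)$ for all $h>0$, with $C$ structural.
\end{lemma}

\begin{proof}
Note that $\|u\|_\infty\le1/\beta$ and $\|\cL u\|_\infty\le2$. Let $h\le1$ and $P_h=(1-h^2\cL)^{-1}$. By Lemma~\ref{lem:classical} with discount $h^{-2}$, the operator $P_h$ is positive and $P_h1=1$. It commutes with $\cR$.

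\emph{Step 1: a variance bound.} Put
\[
E_h(x)=P_h\big[(u-u(x))^2\big](x)=\big(P_h(u^2)-u^2\big)(x)-2u(x)\,(P_hu-u)(x).
\]
For $v\in C^{2,\gamma}$ we have $P_hv-v=h^2P_h\cL v$ and $\cR\cL v=\beta\cR v-v$. Hence $\|P_hu-u\|_\infty\le2h^2$ and
\[
\cR\big(P_h(u^2)-u^2\big)=h^2P_h\big(\beta\cR(u^2)-u^2\big).
\]
It follows that $\cR E_h\le Ch^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:variance}
\cR\sqrt{E_h}\le Ch .
\end{equation}

\emph{Step 2: decay of oscillation.} Fix $y$. Truncate the function $\xi\mapsto u(y+h\xi)-u(y)$ at the levels $\pm O_{2h}(y)$; this does not change it in $B_2$. In the equation for $u$, move the jumps longer than $h$ to the right side, and rescale. The new right side is bounded by $Ch^{2-2\alpha}\le Ch$. The remaining kernel is symmetric, supported in $B_1$ and bounded by $C|z|^{-d-1}$. So \eqref{eq:mou} gives
\begin{equation}\label{eq:decay}
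O_{\varrho h}(y)\le C\varrho^\kappa\big(O_{2h}(y)+h\big)\qquad(0<\varrho\le1/2).
\end{equation}

\emph{Step 3: a lower bound for $P_h$.} We claim that there are $C_\varrho,h_\varrho>0$ such that
\begin{equation}\label{eq:hit}
\min_{\overline B_{\varrho h}(y)}g\le C_\varrho P_hg(x)
\end{equation}
whenever $h\le h_\varrho$, $|x-y|\le h$, and $g\ge0$ is continuous and periodic.

Let $\psi=\phi^m$ with $\phi(\xi)=(4-|\xi|^2)_+$ and $m\ge4$. For any value $A$ of $a$,
\[
A:\nabla^2\psi-\psi=\phi^{m-2}\big(4m(m-1)A\xi\cdot\xi-2m\phi\tr A-\phi^2\big).
\]
This is nonnegative for $|\xi|\ge\varrho$ once $m$ is large, depending on $\varrho$. Let $\psi_h$ be the periodic extension of $\psi((\cdot-y)/h)$. The drift and jump parts of $h^2\cL\psi_h$ are bounded by $C_\varrho(h+h^{2-2\alpha})\le C_\varrho h$. Therefore, on $\T^d$,
\[
(1-h^2\cL)\psi_h\le C_\varrho\big(1_{B_{\varrho h}(y)}+h\big).
\]
If $g\ge1$ on $B_{\varrho h}(y)$, applying $P_h$ gives $1\le\psi_h(x)\le C_\varrho(P_hg(x)+h)$. For small $h$, this proves \eqref{eq:hit} by homogeneity.

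\emph{Step 4: iteration.} Let $|x-y|\le h\le h_\varrho$. By \eqref{eq:hit} with $g=(u-u(x))^2$, some $y'\in\overline B_{\varrho h}(y)$ satisfies $|u(y')-u(x)|\le C_\varrho\sqrt{E_h(x)}$. We bound $|u(y)-u(y')|$ by \eqref{eq:decay}, using $O_{2h}(y)\le2O_{3h}(x)$. Taking the maximum over $y$ gives
\[
O_h(x)\le C\varrho^\kappa\big(O_{3h}(x)+h\big)+C_\varrho\sqrt{E_h(x)} .
\]
Fix $\varrho$ with $C\varrho^\kappa\le1/6$, and put $F(h)=\|\cR O_h\|_\infty/h$. By \eqref{eq:variance}, $F(h)\le\frac12F(3h)+C$ for $h\le h_\varrho$. Since $O_h\le2/\beta$, we also have $F(h)\le C$ for $h\ge h_\varrho$. Iterating, $F$ is bounded by a structural constant. The bound $\|\cR O_h\|_\infty\le2/\beta^2$ completes the proof.
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be the right side of \eqref{eq:error}, and put $H=|\nabla^2V|+JV$. By \eqref{eq:pointwise},
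\[
|f|\le|r-\widehat r|+C|\Theta-\hT|H .
\]
For every norm $X$ in Lemma~\ref{lem:local}, Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:twice}
\|H\|_X\le C\|r\|_\infty,\qquad \|V-\hV\|_\infty+\|\nabla^2(V-\hV)\|_X\le C\|f\|_X .
\end{equation}

(i) In one dimension (E1) and \eqref{eq:interp} also hold for the uniform norm, and hence so does \eqref{eq:hessian}. Thus $\|H\|_\infty\le C\|r\|_\infty$ and $\|f\|_q\le C\epsilon_q$. Apply \eqref{eq:twice} with $X=L^q$.

(ii) The condition $q>K$ says that $\frac1q+\frac{K-1}{2K}<\frac{K+1}{2K}$. We can therefore choose exponents with
\[
\frac{2K}{K+1}<p_0\le p_1<\frac{2K}{K-1},\qquad \frac1{p_0}=\frac1q+\frac1{p_1},\qquad p_0\ge p .
\]
The first bound in \eqref{eq:twice} with $X=L^{p_1}$ and H\"older's inequality give $\|f\|_{p_0}\le C\epsilon_q$. Now use the second bound with $X=L^{p_0}$.

(iii) Put $\kappa=\kappa_*/2$, and choose $q<\infty$ with $\frac1q\le\frac12-\frac1{p_*}$ and $\frac dq\le\frac\kappa2$. We have $\|H\|_{p_*,\kappa}\le C\|r\|_\infty$. On a ball of radius $h\le1$, H\"older's inequality gives
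\[
\Big(\fint_{B_h}|f|^2\Big)^{1/2}\le Ch^{-d/q}h^{\kappa-2}\epsilon_q .
\]
So $\|f\|_{2,\kappa/2}\le C\epsilon_q$. Apply \eqref{eq:twice} with this norm, which controls the $L^2$ norm.

(iv) Changing the reward changes the value by at most $\|r-\widehat r\|_\infty/\beta$. We may therefore assume $r=\widehat r$ and $\|r\|_\infty=1$. Let $\Theta_t=(1-t)\Theta+t\hT$, with corresponding $a_t$, $\cL_t$, $\cR_t$ and $V_t=\cR_tr$.

For $s\le\frac12-\alpha_0$, the bound \eqref{eq:kernel} holds with $\nu$ replaced by $\nu_1(z)=\min(|z|,1)\nu(z)$. Moreover $\int\min(|z|,1)\nu_1(z)\,dz<\infty$. Put
\[
H_t=1+|\nabla V_t|+\int|V_t(\cdot+z)-V_t|\,\nu_1(z)\,dz .
\]
Lemma~\ref{lem:average} gives $\cR_tH_t\le C$. For the gradient term, use that $O_h/h\to|\nabla V_t|$ uniformly as $h\to0$.

The PIDE gives $|a_t:\nabla^2V_t|\le CH_t$. By hypothesis, $a_{t'}-a_t$ equals $a_t$ times a scalar function bounded by $C|t'-t|\epsilon_\infty$. Hence
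\[
|(\cL_{t'}-\cL_t)V_t|\le C|t'-t|\,\epsilon_\infty H_t .
\]
Now write
\[
V_{t'}-V_t=\cR_t(\cL_{t'}-\cL_t)V_t+\cR_t(\cL_{t'}-\cL_t)(V_{t'}-V_t).
\]
The first term is bounded by $C|t'-t|\epsilon_\infty$ with $C$ structural. By \eqref{eq:holderdiff} and Proposition~\ref{prop:regular}(a), the second is bounded by $C'|t'-t|^2$. Here $C'$ depends on the H\"older norms, but not on $t$ or $t'$. Sum over a partition of $[0,1]$ and let its mesh tend to zero. The contribution of the second term vanishes, and $\|V_1-V_0\|_\infty\le C\epsilon_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}(b)]
We may assume $q<\infty$. Define $p\in(1,\infty)$ by $1/p=1/d-1/q$. By \cite[Theorem 9.11]{GT}, (E1) holds in $L^p$ for the true model, with a constant depending on the modulus of continuity of $a$. With $H$ and $f$ as above, \eqref{eq:hessian} gives $\|H\|_p\le C\|r\|_\infty$, so $\|f\|_d\le C\epsilon_q$. Apply Lemma~\ref{lem:abp} to \eqref{eq:error}.
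\end{proof}

\section{Proofs of Theorems \ref{thm:plane} and \ref{thm:unstable}}\label{app:lower}

We first turn laminates into smooth coefficients by means of approximate correctors. We then iterate the examples of Section~\ref{sec:examples}.

\begin{proof}[Proof of Lemma \ref{lem:realize}]
\emph{Step 1: correctors.} Put $A=[M]$. We show by induction on the tree that, for every $\eta>0$, there is a smooth periodic pair $(a,\widehat a)$ with the stated range and $L^q$ bound, together with smooth periodic functions $\chi_1,\dots,\chi_d$ such that the residuals
\[
E_j=a_{jj}+a:\nabla^2\chi_j-A_{jj}
\]
satisfy $\|E_j\|_d\le\eta$. The same is required of $\widehat a$, with $[\hM]$ and its own functions $\widehat\chi_j$. For a single leaf, take constant matrices and zero correctors.

Suppose the root splits in direction $i$ into $(M^\pm,\hM^\pm)$ with weights $p^\pm$. Let $A^\pm$, $a^\pm$, $\chi_j^\pm$, $E_j^\pm$ belong to the two subtrees, with tolerance $\eta'$. With $m^\pm=d^{-1}\sum_jM_j^\pm$, put
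\[
g_j^\pm=\frac{A_{jj}-A^\pm_{jj}}{A^\pm_{ii}}=\frac{m^\pm A_{jj}-M_j^\pm}{M_i}.
\]
The second equality uses $M_i^\pm=M_i$, and it shows that $p^+g_j^++p^-g_j^-=0$.

Choose a smooth partition of unity $\varphi^++\varphi^-=1$ on the circle, with $\varphi^\pm\ge0$ of mean $p^\pm$. Require that, outside a set $Z$ of small measure, $\varphi^+$ is locally constant and equal to $0$ or $1$. Let $\psi_j$ be a periodic solution of $\psi_j''=\varphi^+g_j^++\varphi^-g_j^-$. It exists because the right side has mean zero. For a positive integer $N$, define
\begin{align*}
a(x)&=\sum_\pm\varphi^\pm(x_i)\,a^\pm(Nx),\\
\chi_j(x)&=\psi_j(x_i)+N^{-2}\sum_\pm\varphi^\pm(x_i)\,\big(\chi_j^\pm+g_j^\pm\chi_i^\pm\big)(Nx).
\end{align*}
Define $\widehat a$ and $\widehat\chi_j$ in the same way, with the same $\varphi^\pm$ and $N$. The pair $(a,\widehat a)$ then takes values in the required convex hull.

Where $\varphi^\pm$ is locally equal to $1$, substitution gives $E_j(x)=(E_j^\pm+g_j^\pm E_i^\pm)(Nx)$. For $x_i\in Z$ we have $|E_j|\le C'+o(1)$ as $N\to\infty$, where $C'$ does not depend on $\varphi^\pm$. Also, by convexity and periodic averaging,
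\[
\limsup_{N\to\infty}\|a-\widehat a\|_q^q\le\sum_\pm p^\pm\|a^\pm-\widehat a^\pm\|_q^q .
\]
To complete the induction, choose $\eta'$ small, then the measure of $Z$ small, and then $N$ large.

\emph{Step 2: value functions.} For a new large integer $N$, set $\Do(x)=a(Nx)$ and $\hDo(x)=\widehat a(Nx)$. Both models lie in $\cA_K$, and the $L^q$ bound is unchanged. Put
\[
v=\frac{\cos x_1}{\beta+\Df+A_{11}},\qquad u=v+N^{-2}\chi_1(Nx)\,\partial_1^2v .
\]
The correction $u-v$ is $O(N^{-2})$ and has bounded Hessian, so its fractional Laplacian is $O(N^{2\alpha-2})$. Since $(-\Delta)^\alpha v=v$, we obtain
\[
(\beta-\cL)u-\cos x_1=-E_1(Nx)\,\partial_1^2v+O\big(N^{-1}+N^{2\alpha-2}\big).
\]
Lemma~\ref{lem:abp} gives $\|V-v\|_\infty\le C\eta+o(1)$ with $C$ structural. The same argument applies to $\hV$. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
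The upper bound in (i) is Theorem~\ref{thm:main}(ii). The upper bound in (iii) follows from it, because $\|\Theta-\hT\|_{q'}\le C\|\Theta-\hT\|_q^{q/q'}$ for every $q'>K\ge q$. Constant coefficients give the lower bound in (i).

For the other lower bounds, perform $n$ rounds of Example~\ref{ex:plane}, starting from $M=(1,1)$ and $(\rho_1,\rho_2)=(1+\delta,1)$, with $\delta G^n\le k$. Along the returning branch we have $\rho_2\le1\le\rho_1$ and $\rho_1-\rho_2\le k$. So all the $\rho_j$ in the tree lie in $[1-k,1+k]$, and $1\le\rho_1/\rho_2\le K$ at every leaf.

The laminate is admissible. Indeed, $\hM_1/\hM_2$ lies in $[1/K,1]$ at the leaves of the first splitting, equals $K$ at the leaves of the second, and lies in $[1,K]$ at the last leaf. At the root, $[\hM]_{11}-[M]_{11}=\delta/(2+\delta)$. By \eqref{eq:ratio} and Lemma~\ref{lem:realize} with $\eta$ small, there are models with
\begin{equation}\label{eq:cost}
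\|V-\hV\|_\infty\ge c\delta,\qquad \|\Theta-\hT\|_q^q\le C\delta^q\Big(s^q\tau\sum_{l=0}^{n-1}(PG^q)^l+(PG^q)^n\Big).
\end{equation}

For (iii), take $s=0$ and fix $\delta<k$. For large $n$, \eqref{eq:PG} allows us to choose $\tau=O(1/n)$ with $\delta G^n=k$. Then
\[
P^n=G^{-nK}e^{O(n\tau^2)}\longrightarrow(\delta/k)^K\qquad(n\to\infty).
\]
So \eqref{eq:cost} gives $\omega_q(C\delta^{K/q})\ge c\delta$, which is the lower bound in (iii).

For (ii), fix $s\in(0,1/2]$. By \eqref{eq:PG},
\[
\log(PG^K)=-\frac{sK\tau}{K-1}+O(\tau^2).
\]
Choose $\tau$ so small that $PG^K\le1-s\tau$, and then $n$ so large that $(PG^K)^n\le s^{K-1}$. For every $\delta\le kG^{-n}$, \eqref{eq:cost} gives $\omega_K(Cs^{1-1/K}\delta)\ge c\delta$. Hence
\[
\liminf_{\epsilon\to0}\frac{\omega_K(\epsilon)}\epsilon\ge c\,s^{-(1-1/K)},
\]
with $c$ independent of $s$. Let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
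By Lemma~\ref{lem:realize}, it suffices to find one root with $[M]_{11}\ne[\hM]_{11}$ that has, for every $\epsilon>0$, an admissible laminate with $|[M^l]-[\hM^l]|\le\epsilon$ at \emph{every} leaf. This inequality passes to the convex hull, so it gives $\|\Do-\hDo\|_\infty\le\epsilon$. The gap between the values is determined, up to $\eta$, by the root.

\emph{The case $K\ge16$.} First let $d=3$. Start from $M=(1,1,1)$ and $\hM=(1+\delta,1-\delta,1)$ with $\delta=10^{-3}$. Apply Example~\ref{ex:three} to every leaf that is balanced, after rescaling and permuting coordinates, and repeat for $m$ rounds. Every $\rho_j$ stays within
\[
2\delta\sum_{l\ge0}(125/126)^l=0.252
\]
of $1$, so all states are positive. At each leaf, either $[M^l]=[\hM^l]$ with eigenvalue ratio $16$, or $[M^l]=I$ and $|[\hM^l]-I|\le C(125/126)^m$. For large $m$ the laminate is admissible and has the required property.

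For $d>3$, use the block matrices $\operatorname{diag}(\Do,I_{d-3})$ and $\operatorname{diag}(\hDo,I_{d-3})$. The $3\times3$ blocks have mean eigenvalue one, so the eigenvalue ratios do not change. The value functions do not change either, since the fractional Laplacian of a function of $(x_1,x_2,x_3)$ is the same in every dimension $d\ge3$.

\emph{The case $k\ge8/\sqrt d$.} Since $k<1$, we have $d>64$. In the notation of Example~\ref{ex:high}, Wallis' inequality gives
\[
\mu_{2l-1}=\mu_{2l}=2l\binom{2l}{l}4^{-l}\ge\frac{2l}{\sqrt{\pi(l+1/2)}}\ge\sqrt{\frac{2(2l-1)}\pi}.
\]
As $n\ge(d-2)/2$, it follows that $\mu_n\ge\sqrt{(d-4)/\pi}$. Therefore
\[
\frac4{k\mu_n}\le\frac12\sqrt{\frac{\pi d}{d-4}}\le\frac12\sqrt{\frac{16\pi}{15}}<0.92 .
\]
Start from $(\one,\one+\delta e_1)$ with $1\in I$ and $\delta=1/(100d)$. This root has $[M]_{11}\ne[\hM]_{11}$. Apply Example~\ref{ex:high} for $m$ rounds, each time to all the leaves of the first kind. In round $l=0,1,\dots$ the center $\rho$ moves by at most $n\delta(0.92)^l$. So it stays in $[0.9,1.1]$, and all states are positive. At each leaf, either $[M^l]=[\hM^l]$ with eigenvalue ratio at most $K$, or $[M^l]$ is the identity and $|[\hM^l]-[M^l]|\le C(0.92)^m$. Taking $m$ large completes the proof.
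\end{proof}

\end{document}
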